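\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Cluster-Size Thresholds for Treating Smooth Light-Tailed Random
Components as Observed in Multivariate Generalised Linear Mixed Models}
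\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when predictions of the random components of a multivariate
generalised linear mixed model can be used as if they were the random components
themselves. We consider $q$ independent clusters of size of order $m$, one random
intercept per response, and regular dispersion models as conditional distributions
(for instance normal, gamma, Poisson and logistic models), with unknown fixed
effects and dispersion parameters. The density of the random components is
unknown, has Gaussian-type tails and has $s\ge2$ derivatives. Let $\nu$ be the
number of responses, or let $\nu=1$ if the density is known to be elliptically
contoured.

First, the model is asymptotically equivalent, in Le Cam's sense, to observing the
random components exactly, together with one Gaussian observation of the other
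parameters, if and only if $m/q^{(\nu+4)/(4s+2\nu)}\to\infty$. Second, there are
predictions whose joint distribution with the observed responses is asymptotically
that of the true random components if and only if
$m/q^{(\nu+2)/(2s+\nu)}\to\infty$ and the fixed effects are asymptotically
orthogonal to the random components. For a log-linear Poisson response with an
unknown slope, the second property fails at every cluster size.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The likelihood of a generalised linear mixed model (GLMM) is an integral over
unobserved random components. If these components were observed, the inference
would split into two simple problems. Their distribution would be studied from an
ordinary random sample, and the fixed effects from a conditional likelihood.
\citet{PL21a} built a method for multivariate GLMMs on this remark. In the
hypothetical \emph{joint model}, the random components are S-sufficient for their
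own distribution and S-ancillary for the other parameters, and the method
substitutes predictions for them. The responses may follow different dispersion
models, and the random components need not be Gaussian. In \citet{PL21b} the
predictions are passed to classical tests for graphical models. The supporting
theory consists of consistency results and of a normal approximation for a fixed
number of clusters and a vanishing variance. It leaves open the question behind
the method: when does a mixed model really split in this way, and when can
predictions stand in for the random components?

We answer this question for models with $q$ independent clusters of size of order
$m$, regular conditional distributions, and random intercepts whose unknown
density has Gaussian-type tails and $s\ge2$ derivatives. There are two thresholds,
$q^{\kappa_1}$ and $q^{\kappa_2}$, where
\begin{equation}\label{eq:kappa}
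\kappa_1=\frac{\nu+4}{4s+2\nu}\;<\;\kappa_2=\frac{\nu+2}{2s+\nu}.
\end{equation}
Here $\nu$ is the number of responses, or $\nu=1$ for elliptically contoured
random components.

The first threshold governs the splitting of the model. Precisely when
$m/q^{\kappa_1}\to\infty$, the data can be converted into an apparent sample of the
random components and a Gaussian estimate of the other parameters, and converted
back, with errors that vanish in total variation. Every procedure devised for
observed random components then keeps its level, power and bounded risk. Note that
$\kappa_1\to0$ as $s\to\infty$, whereas the usual predictors require
$m/\sqrt q\to\infty$ even in the one-way normal model.

The second threshold governs the use of predictions \emph{alongside the
responses}, as in the joint model. This is possible precisely when
$m/q^{\kappa_2}\to\infty$ and the design satisfies an orthogonality condition. In
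both cases the necessity statement applies to all predictors, randomised or not.

Earlier work on growing clusters mostly treats particular estimators or
functionals. \citet{JWB22} give the limit distribution of the maximum likelihood
estimator when the random components are Gaussian. \citet{HN04} and \citet{DW23}
correct the bias of estimated fixed effects. \citet{JW19} estimate the
distribution function of scalar effects from noisy draws when $q/m^4\to0$, and
\citet{Liang25} constructs denoisers that match the distribution of a signal to
high order in an additive noise. \citet{LMK16} prove asymptotic equivalence of the
mixed Rasch model to a Gaussian experiment. None of these works compares the mixed
model, as a statistical experiment, with one in which the random components are
seen. Our predictions are posterior draws under an estimated density, known in
psychometrics as plausible values \citep{Mis91,Mar16}. That device is old. What we
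show is that, with suitable preliminary estimates, it works whenever any method
does.

Section~\ref{sec:model} defines the models and lists the regularity conditions.
Section~\ref{sec:main} states the two theorems, describes the predictions and adds
explanatory variables at the cluster level. Section~\ref{sec:disc} discusses the
scope of the results and the origin of the techniques. The proofs are in the
appendix.

\section{Multivariate Models with Unspecified Random Components}\label{sec:model}

This section introduces the mixed model and the two ideal models with which it
will be compared. We write $\TV(P,P')=\sup_A|P(A)-P'(A)|$ for the total variation
distance and $H(p,p')=\{\int(\sqrt p-\sqrt{p'})^2\}^{1/2}$ for the Hellinger
distance. Recall that $\TV\le H$ and that $H^2$ is subadditive over products.

\subsection{Basic Setup}

There are $q$ clusters and $d$ responses. Cluster $j$ contains the observations
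$Y_{ijl}$, $i=1,\dots,m_{jl}$, of the responses $l=1,\dots,d$, collected in $Y_j$.
It has an unobserved random component $B_j=(B_{j1},\dots,B_{jd})$ with density
$\vp$ on $\R^d$. The pairs $(B_j,Y_j)$ are independent, and we put
$B=(B_1,\dots,B_q)$ and $Y=(Y_1,\dots,Y_q)$. Given $B_j=b$, the $Y_{ijl}$ are
independent and follow dispersion models \citep{Jor97}, with densities
\[
f^{[l]}(y;\eta,\lambda_l)=a_l(y;\lambda_l)
\exp\Big[-\frac{1}{2\lambda_l}D_l\{y;g_l^{-1}(\eta)\}\Big],
\qquad \eta=x_{ijl}^T\beta_l+b_l .
\]
The unit deviances $D_l$, the links $g_l$ and the explanatory variables $x_{ijl}$
are given. The intercepts are absorbed in $B_j$, so they form the mean of $\vp$.

The vector $\theta\in\R^k$ collects those slopes and dispersion parameters that
are unknown, and $k=0$ is allowed. It ranges over a product $\Theta$ of
non-degenerate compact intervals. We fix a larger such box $\Theta'$, with
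$\Theta$ in its interior, on which the dispersion parameters remain positive.
Write $\zeta=(\eta,\lambda_l)$, with $\lambda_l$ restricted as in $\Theta'$, or
$\zeta=\eta$ if $\lambda_l$ is known.

All limits are taken as $q\to\infty$. The number $m$ and the design may depend on
$q$ in any way, subject to the following regularity conditions. In these, the
integer $s\ge2$ and the constant $L$ are fixed, and $L$ is sufficiently large in
terms of $d$ and $s$.
\begin{enumerate}[label=(\roman*)]
\item We have $m\le m_{jl}\le Lm$ and $|x_{ijl}|\le L$. For each $j$ and $l$, the
sample covariance matrix of $x_{1jl},\dots,x_{m_{jl}jl}$ has no eigenvalue below
$1/L$.
\item Each $f^{[l]}$ is positive and three times continuously differentiable in
$\zeta$. For every $p\ge1$ there is $C_p$ such that, for $1\le|\alpha|\le3$ and
$t\ge|\eta|$,
\[
\E_\zeta\sup_{\zeta':\,|\eta'|\le t}|\partial^\alpha\log f^{[l]}(Y;\zeta')|^p
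\le C_pe^{C_pt}.
\]
\item $H\{f^{[l]}(\cdot;\zeta),f^{[l]}(\cdot;\zeta')\}\ge
L^{-1}e^{-L(|\eta|+|\eta'|)}|\zeta-\zeta'|$ for all $\zeta,\zeta'$.
\item The density $\vp$ ranges over $\G_0$, which is either the class $\G$ of all
$s$ times continuously differentiable densities with
\[
L^{-1}e^{-L|b|^2}\le\vp(b)\le Le^{-|b|^2/L},\qquad
|\partial^\alpha\vp(b)|\le Le^{L|b|}\vp(b)\quad(|\alpha|\le s),
\]
or the class of elliptically contoured members of $\G$. We put $\nu=d$ in the
first case and $\nu=1$ in the second.
\end{enumerate}

Conditions (ii) and (iii) hold for the normal model with the identity link, for
the gamma, inverse Gaussian and Poisson models with the logarithmic link, and for
the binomial model with the logit link. Indeed, the derivatives in (ii) are then
polynomials in $y$ (and in $1/y$ or $\log y$ for the inverse Gaussian and gamma
models). Their coefficients, and the moments of these variables, grow at most
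exponentially in the linear predictor. For (iii), recover $\zeta$ from the first
two moments and apply inequality \eqref{eq:CS} below to $y$ and $y^2$. For any
$s$, a compact family of non-singular Gaussian densities lies in $\G$ when $L$ is
large, and so do all mixtures of its members.

\subsection{The Joint Model and the Separated Model}

Let $f_j(y;\theta,b)$ be the conditional density of $Y_j$, and put
$\ell=\log f_j$, with gradients $\ell_\theta$ and $\ell_b$. Let $mI_j(\theta,b)$
be the Fisher information of $f_j$ for $(\theta,b)$. In terms of the blocks of
$I_j$, the efficient score for $\theta$ and its scaled covariance matrix are
\[
e_j=\ell_\theta-I_{\theta b}I_{bb}^{-1}\ell_b,\qquad
J_j(\theta,b)=I_{\theta\theta}-I_{\theta b}I_{bb}^{-1}I_{b\theta}.
\]
We consider three families of distributions, all indexed by
$(\theta,\vp)\in\Theta\times\G_0$.

In the \emph{mixed model} $\PP$ we observe $Y$. Its parts $Y_j$ have the densities
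$p_{j,\theta,\vp}(y)=\int f_j(y;\theta,b)\vp(b)\,db$. In the \emph{joint model}
$\overline\PP$ of \citet{PL21a} we observe $(Y,B)$. In the \emph{separated model}
$\QQ$ we observe $(B,Z)$, where
\begin{equation}\label{eq:Q}
B\sim\vp^{\otimes q},\qquad
Z\mid B\sim\N_k\Big(\theta,\Big\{m\sum_{j=1}^qJ_j(\theta,B_j)\Big\}^{-1}\Big).
\end{equation}
The distribution of $B$ does not involve $\theta$, and that of $Z$ given $B$ does
not involve $\vp$. Hence, under $\QQ$, the statistic $B$ is exactly S-sufficient
for $\vp$ and S-ancillary for $\theta$. It is a cut in the sense of \citet{BN78}.

The deficiency $\delta(\PP,\QQ)$ of \citet{LC86} is the smallest error with which
the data of $\QQ$ can be imitated from those of $\PP$:
\[
\delta(\PP,\QQ)=\inf_{\mathsf K}\sup_{\theta,\vp}
\TV(\mathsf KP_{\theta,\vp},Q_{\theta,\vp}).
\]
The infimum is over Markov kernels that do not depend on $(\theta,\vp)$. The two
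models are asymptotically equivalent when $\delta(\PP,\QQ)$ and $\delta(\QQ,\PP)$
both tend to zero.

To imitate the joint model while keeping the responses actually observed, we need
a small \emph{completion error}
\[
\iota=\inf_{\widehat B}\sup_{\theta,\vp}
\TV\{\Law_{\theta,\vp}(Y,\widehat B),\Law_{\theta,\vp}(Y,B)\}.
\]
Here $\widehat B$ runs over all predictors computed from $Y$, possibly with
randomisation. This quantity is a version of the insufficiency of \citet{LC74}.
Finally, we measure the lack of orthogonality \citep{CR87} between $\theta$ and
the random components by
\[
\omega=\sup_{\theta,\vp}\frac1q\sum_{j=1}^q\int
\tr\big(I_{\theta b}I_{bb}^{-1}I_{b\theta}\big)(\theta,b)\,\vp(b)\,db ,
\]
where the $j$th term uses the blocks of $I_j$.

\section{Inference with Predicted Random Components}\label{sec:main}

\subsection{Asymptotic Separation of the Mixed Model}

The first theorem says exactly when the mixed model is asymptotically equivalent
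to the separated model. The exponents are those of \eqref{eq:kappa}.

\begin{theorem}\label{thm:one}
Assume the regularity conditions (i)--(iv).
\begin{enumerate}[label=(\alph*)]
\item If $m/q^{\kappa_1}\to\infty$, then $\delta(\PP,\QQ)\to0$ and
$\delta(\QQ,\PP)\to0$. The first limit is attained by randomised statistics
$(\widehat B,\widehat Z)$ for which $\max_j|\widehat B_j-B_j|\le m^{-2/5}$ with
probability tending to one, uniformly in $(\theta,\vp)$.
\item If $m/q^{\kappa_1}\not\to\infty$, then $\delta(\PP,\QQ)\not\to0$. If
$m/q^{\kappa_1}\to0$, then $\delta(\PP,\QQ)\to1$. Both statements remain true when
$\theta$ is known and $\vp$ is known to be log-concave and symmetric about zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:suff} and part (b) in
Appendix~\ref{app:nec}.
\end{proof}

Under the condition in (a), every event has the same probability for
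$(\widehat B,\widehat Z)$ as for $(B,Z)$, up to an error that vanishes uniformly
over events and parameters. Thus a test of normality, a test of a graphical model
as in \citet{PL21b}, or a confidence band for $\vp$ may be applied to $\widehat B$
without any correction. Since $\delta(\QQ,\PP)\to0$, nothing is lost by discarding
the responses afterwards, for any bounded loss function and any function of
$(\theta,\vp)$. Part (b) shows that symmetry and unimodality, as assumed by
\citet{PL21a}, do not lower the threshold.

For comparison, take the balanced one-way normal model with both variances equal
to one. The conditional maximum likelihood predictions are the cluster means, with
variance $1+1/m$. The best linear predictions, which are those of \citet{BC93} in
this model, have variance $m/(m+1)$. In either case the distribution of the $q$
predictions approaches $\vp^{\otimes q}$ in total variation only if
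$m/\sqrt q\to\infty$. By contrast, $\kappa_1=5/18$ for elliptically contoured
densities with $s=4$, whatever the number of responses. For a compact family of
non-singular Gaussian densities we may take $s$ arbitrarily large, so any positive
power of $q$ is a sufficient cluster size.

\subsection{Completion of the Data}

A stronger condition is needed if the predictions are to be analysed together with
the responses, for instance through residuals or a complete-data likelihood.

\begin{theorem}\label{thm:two}
Assume the regularity conditions (i)--(iv). Then $\iota\to0$ if and only if
$m/q^{\kappa_2}\to\infty$ and $\omega\to0$.
\end{theorem}
\begin{proof}
Sufficiency is proved in Appendix~\ref{app:suff} and necessity in
Appendix~\ref{app:nec}.
\end{proof}

In a dispersion model the dispersion parameter is orthogonal to the linear
predictor. Hence $\omega=0$ when every response is normal with the identity link
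or gamma with the logarithmic link, and the explanatory variables are centred
within the clusters.

Suppose instead that one response is log-linear Poisson with an unknown slope. The
corresponding entry of $I_{\theta b}I_{bb}^{-1}$ is the mean of an explanatory
variable under weights proportional to $\exp(x_{ijl}^T\beta_l)$. Its derivative
with respect to the slope is a weighted variance, which is bounded below by (i).
So the sum of its squares at the two ends of the range of the slope is bounded
below, in every cluster. It follows that $\omega$ is bounded away from zero, and
the data cannot be completed at any cluster size.

\subsection{An Algorithm for the Predictions}\label{sec:alg}

For $\pi\in\G$, let $\Pi_{\theta,\pi}(\cdot\mid Y_j)$ be the distribution with
density proportional to $f_j(Y_j;\theta,b)\pi(b)$. Let $S_j=S_j(Y_j;\theta)$ be the
score $\ell_\theta$ evaluated at a maximiser of $f_j(Y_j;\theta,b)$ over
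$|b|\le(\log m)^{3/4}$, and replaced by zero if its norm exceeds $m$. For the
slopes, this is a truncated multiple of the inference function of \citet{PL21a}.
Put $\bar S_j(b)=\E_{\theta,b}S_j$. The statistics in Theorem~\ref{thm:one} are
constructed as follows.
\begin{enumerate}
\item Split the clusters into two halves. From the first half compute the
preliminary estimates $(\tilde\theta,\tilde\pi)$ of Lemma~\ref{lem:pilot}.
\item For $j$ in the second half, draw $\widehat B_j$ from
$\Pi_{\tilde\theta,\tilde\pi}(\cdot\mid Y_j)$. With sums over this half, and with
$S_j$ and $\bar S_j$ taken at $\tilde\theta$, put
$\tilde V=q^{-1}\sum_j\int J_j(\tilde\theta,b)\tilde\pi(b)\,db$ and
\[
\widehat Z_2=\tilde\theta+\tilde V^{-1}\Big[\frac1{qm}\sum_j
\{S_j-\bar S_j(\widehat B_j)\}+\frac{\sigma\mathsf N}{\sqrt{qm}}\Big].
\]
Here $\mathsf N$ is a standard normal vector and $\sigma$ tends to zero slowly.
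\item Compute new preliminary estimates from the output of step 2, and use them to
treat the first half in the same way. Let $\widehat Z$ be the
information-weighted mean of $\widehat Z_1$ and $\widehat Z_2$.
\end{enumerate}
For Theorem~\ref{thm:two} only the draws are needed, and the preliminary estimates
for each half are computed from the responses of the other half.

The exponents have a simple explanation. If $\tilde\pi=\vp$ and
$\tilde\theta=\theta$, the draws have exactly the right distribution. An error in
$\log\tilde\pi$ changes the conditional distribution of a draw by about $m^{-1/2}$
times the gradient of that error. This effect cancels on averaging over the
responses, so the marginal distribution changes only by about $m^{-1}$ times the
first two derivatives. The $i$th derivatives can be estimated at the rate
$q^{-(s-i)/(2s+\nu)}$, and the change must be $o(q^{-1/2})$. The cases $i=2$ and
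$i=1$ give $\kappa_1$ and $\kappa_2$.

\subsection{Models with Explanatory Variables at the Cluster Level}

Condition (i) excludes variables that are constant within clusters. Such variables
can instead be placed in the distribution of the random components.

\begin{corollary}\label{cor:between}
Assume (i)--(iv), but let $B_j$ have the density $\vp_j=\vp(\cdot-\Gamma z_j)$.
Here the matrix $\Gamma$ is a further unknown parameter with $|\Gamma|\le L$, and
the given vectors $z_j$ have fixed dimension, satisfy $|z_j|\le L$ and have a sample
covariance matrix with no eigenvalue below $1/L$. Then Theorems~\ref{thm:one} and
\ref{thm:two} hold with $\prod_j\vp_j$ in place of $\vp^{\otimes q}$ in
\eqref{eq:Q}, and with $\vp_j$ in place of $\vp$ in the definition of $\omega$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:between}.
\end{proof}

Above the first threshold, inference between clusters therefore reduces to an
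ordinary multivariate linear regression of $\widehat B_j$ on $z_j$.

\section{Discussion}\label{sec:disc}

Under (i)--(iv), the principle proposed by \citet{PL21a} has three regimes. Below
$q^{\kappa_1}$, no predictions behave like a sample of the random components.
Between the thresholds the model splits as they envisaged, but the predictions
cannot imitate the random components jointly with the responses. Above
$q^{\kappa_2}$ the joint model can be reproduced, provided that the design is
asymptotically orthogonal.

Some restriction on the tails is unavoidable, and four moments are not enough.
Take one binary response with the logit link and known $\theta$, and let $\vp_0$
be the Student density with $n$ degrees of freedom. Put $t=2\log(qm)$ and
$\vp_1(b)=\vp_0(b)+ct^{-n-1}\psi(|b|/t-1)$, where $\psi\ne0$ is smooth, supported
in $(0,1)$ and of integral zero. For small $c$, the density $\vp_1$ is symmetric
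and unimodal. When $|b|>t$, the responses of a cluster are all determined by the
sign of $b$, except with probability $O(me^{-t})$. So the two distributions of $Y$
are at distance $O(qme^{-t})\to0$. However, $H^2(\vp_0,\vp_1)$ is of order
$t^{-n}$. Hence $\TV(\vp_0^{\otimes q},\vp_1^{\otimes q})\to1$ whenever $m$ is at
most a power of $q$, and every predictor then has an error of at least $1/2-o(1)$
under one of the two densities.

We have not treated random slopes, nested or crossed clusterings, or links such as
the probit, for which (iii) fails. The preliminary estimates use $s$ and $L$ and
are defined by tests over finite nets. They show what is statistically possible,
and we make no claim about their computational cost.

Several tools are borrowed. The preliminary estimates follow the testing approach
of \citet{LC86} and \citet{Bir84,Bir06}, and the passage from local to global
equivalence through two halves of the sample follows \citet{Nus96}. Deficiencies
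are bounded below through product priors in \citet{RSH16} and \citet{Axe22}. Since
the posterior given the responses is not a product, we combine that idea with a
bound of the type of \citet{VH94} and with the integration by parts behind the van
Trees inequality \citep{GL95}. The central new estimate is Lemma~\ref{lem:key}. It
yields both thresholds, and it also yields preliminary estimates at the optimal
rates without any high-order expansion of the likelihood.

\newpage
\appendix
\section{Appendix}

\subsection{Notation and Basic Bounds}

The positive constants $c$ and $C$ may change from line to line. They depend on
the fixed quantities in (i)--(iv), and on the order of a moment when one is taken.
They do not depend on $q$, $m$, the cluster, $\theta\in\Theta$ or the densities in
$\G$. A quantity is \emph{negligible} if it is $O(m^{-A})$ for every $A$, with the
same uniformity. Except in Appendix~\ref{app:nec}, $m$ is taken to be large. Put
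\[
w=w(b)=e^{1+|b|},\qquad R=(\log m)^{2/3},\qquad R'=(\log m)^{3/4},\qquad
r=m^{-0.42}.
\]
Then $w^C=m^{o(1)}$ on $|b|\le R'+1$. For $\vp\in\G$, the integral $\int w^C\vp$
is bounded and its part over $|b|>R-1$ is negligible. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:CS}
\Big|\int F\,(p-p')\Big|\le H(p,p')\Big\{2\int|F|^2(p+p')\Big\}^{1/2}.
\end{equation}

When a single cluster is considered we drop the index $j$. Write $\xi=(\theta,b)$,
denote derivatives in $\xi$ by $\nabla$, and define
\[
\Lambda=1+\frac{|\nabla\ell(\xi)|}{\sqrt m}
+\frac{|\nabla^2\ell(\xi)+mI(\xi)|}{\sqrt m}
+\frac1m\sup_{|u|\le r}|\nabla^3\ell(\xi+u)| .
\]
By (ii), the derivatives of $f^{[l]}$ up to order three are locally bounded in
$L^1$. We may therefore differentiate twice under the integral sign, which gives
$\E_\xi\nabla\ell=0$ and $\E_\xi\nabla^2\ell=-mI$. Moreover,
\begin{equation}\label{eq:basic}
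|I|+|I^{-1}|\le w^C,\qquad
|I(\theta,b)-I(\theta',b)|\le w^C|\theta-\theta'|,\qquad
\E_\xi\Lambda^p\le w^C .
\end{equation}
To bound $I^{-1}$, let $\zeta'\to\zeta$ in (iii), and note that (i) implies
$\sum_i(x_{ijl}^T\beta+t)^2\ge cm(|\beta|^2+t^2)$ for all $\beta$ and $t$. The
other bounds follow from (ii), the last one by the Marcinkiewicz--Zygmund
inequality. The first two bounds also hold for $J$, because $J^{-1}$ is a block of
$I^{-1}$.

\subsection{Some Key Lemmas for a Single Cluster}

Let $\mathcal K=\Theta'\times\{|b'|\le R'\}$, and let $T$ be the $\theta$-part of a
measurable maximiser of $\ell$ over $\mathcal K$. Recall $S$ and $\Pi_{\theta,\pi}$
from Section~\ref{sec:alg}.

\begin{lemma}\label{lem:local}
Let $\pi\in\G$, $|b|\le R$ and $Y\sim f(\cdot;\theta,b)$. Let $\mu_\pi$ be the
distribution of $t=b'-b$ when $b'\sim\Pi_{\theta,\pi}(\cdot\mid Y)$ is conditioned
on $|t|\le r$, and put $t_*=(mI_{bb})^{-1}\ell_b(\xi)$. On an event $\Omega_\pi$
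whose complement has negligible probability, $\Lambda\le m^{0.04}$ and the
following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Pi_{\theta,\pi}(|b'-b|>r\mid Y)$ is negligible.
\item $\int|t|^pd\mu_\pi\le(w\Lambda)^Cm^{-p/2}$ for each $p\ge1$, and
$|\int t\,d\mu_\pi-t_*|\le(w\Lambda)^C/m$.
\item $|S-e|\le m^{1/4}$ and $|m(T-\theta)-J^{-1}e|\le m^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega_\pi$ be the event on which $\Lambda\le m^{0.04}$ and
\begin{gather}
\ell(\xi')-\ell(\xi)\le-m^{0.1}\quad\text{for all }\xi'\in\mathcal K
\text{ with }|\xi'-\xi|\ge r,\label{eq:far}\\
\int_{|b'|>R'}e^{\ell(\theta,b')-\ell(\xi)}\pi(b')\,db'\le e^{-R'^2/(4L)}.
\label{eq:out}
\end{gather}
The bound on $\Lambda$ fails with negligible probability by \eqref{eq:basic}. So
does \eqref{eq:out}, by Markov's inequality, since its left side has expectation
at most $Ce^{-R'^2/(2L)}$. For a fixed $\xi'$ as in \eqref{eq:far}, conditions (i)
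and (iii) give
\[
\E_\xi\exp[\{\ell(\xi')-\ell(\xi)\}/2]\le\exp(-m^{1-o(1)}r^2)
=\exp(-m^{0.16-o(1)}).
\]
By a union bound, $\ell(\xi')-\ell(\xi)\le-2m^{0.1}$ on an $m^{-2}$-net of such
points, except with negligible probability. By (ii), the same is true of the event
$\sup_{\mathcal K}|\nabla\ell|\le m^2$. Together these two events imply
\eqref{eq:far}.

We now work on $\Omega_\pi$. For $|u|\le r$, Taylor's formula gives
\begin{gather}
\big|\ell(\xi+u)-\ell(\xi)-u^T\nabla\ell(\xi)+\tfrac m2u^TIu\big|
\le\Lambda(\sqrt m|u|^2+m|u|^3),\label{eq:T0}\\
|\nabla\ell(\xi+u)-\nabla\ell(\xi)+mIu|\le\Lambda(\sqrt m\,r+mr^2)\le2m^{1/5}.
\label{eq:T1}
\end{gather}
By \eqref{eq:T0} and (iv), the integral of $e^{\ell(\theta,b')-\ell(\xi)}\pi(b')$
over $|b'-b|\le1/m$ is at least $cm^{-d}e^{-L(R+1)^2}$. Since
$R^2+\log m=o(R'^2)$, comparison with \eqref{eq:far} and \eqref{eq:out} proves (a).

Under $\mu_\pi$, the variable $z=\sqrt m\,t$ has density proportional to
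$n(z)e^{\rho(z)}$ on $|z|\le m^{0.08}$, where $n$ is the density of
$\N(\sqrt m\,t_*,I_{bb}^{-1})$. By \eqref{eq:T0} and $|\nabla\log\pi|\le w^C$,
\[
|\rho(z)|\le m^{-1/2}w^C\Lambda(1+|z|)^3\le m^{-0.22+o(1)} .
\]
The mean and covariance of $n$ are bounded by $w^C\Lambda\le m^{0.04+o(1)}$, so the
region $|z|>m^{0.08}$ contributes negligibly to its moments. As
$|e^\rho-1|\le2|\rho|$, each moment of $z$ under $\mu_\pi$ differs from that under
$n$ by at most $m^{-1/2}(w\Lambda)^C$. This proves (b).

By \eqref{eq:far}, the maximisers that define $S$ and $T$ lie within $r$ of $\xi$,
and so they solve their likelihood equations. Inserting these equations in
\eqref{eq:T1} proves (c), with errors $w^Cm^{1/5}\le m^{1/4}$. For $T$ we use that
$J^{-1}e$ is the $\theta$-part of $I^{-1}\nabla\ell$.
\end{proof}

Let $B'$ be drawn from $\Pi_{\theta,\pi}(\cdot\mid Y)$, and put $t=B'-b$. Since
$\E_\xi t_*=0$, averaging over $Y$ in Lemma~\ref{lem:local} shows, for $|b|\le R$,
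that $P_\xi(|t|>r)$ is negligible and
\begin{equation}\label{eq:step}
\E_\xi\big[|t|^p;\,|t|\le r\big]\le w^Cm^{-p/2},\qquad
\big|\E_\xi[t;\,|t|\le r]\big|\le w^C/m .
\end{equation}

\begin{lemma}\label{lem:scores}
Let $\|\cdot\|_p$ be the $L^p$ norm under $(\theta,\vp)$, with $e$ and $J$
evaluated at $(\theta,B)$. Then $\|\ell_\theta\|_p+\|e\|_p\le C\sqrt m$ and
\[
\|S-e\|_p+\|m(T-\theta)-J^{-1}e\|_p
+\|\partial_\theta\log p_{\theta,\vp}(Y)-e\|_2\le Cm^{1/4}.
\]
\end{lemma}

\begin{proof}
All but the last term are controlled by \eqref{eq:basic} and
Lemma~\ref{lem:local}(c), because $|S|\le m$ and $T$ is bounded. For the last term,
draw $B'$ with $\pi=\vp$. Then $(Y,B')$ is distributed as $(Y,B)$, and
$\partial_\theta\log p_{\theta,\vp}(Y)=\E[\ell_\theta(\theta,B')\mid Y,B]$. By
H\"older's inequality, the complement of
$\{|B|\le R\}\cap\Omega_\vp\cap\{|B'-B|\le r\}$ contributes negligibly in $L^2$. On
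$\{|B|\le R\}\cap\Omega_\vp$, inequality \eqref{eq:T1} and
Lemma~\ref{lem:local}(b) give
\[
\int\ell_\theta(\theta,B+t)\,d\mu_\vp(t)
=\ell_\theta-mI_{\theta b}t_*+O\{m^{1/5}+(w\Lambda)^C\}.
\]
Finally, $\ell_\theta-mI_{\theta b}t_*=e$.
\end{proof}

\begin{lemma}\label{lem:class}
\begin{enumerate}[label=(\alph*)]
\item Let $\vp,\pi\in\G$ and $v=\log(\vp/\pi)$. For $1\le i\le s$, put
$v_i=\max_{1\le|\alpha|\le i}|\partial^\alpha v|$. Then, for every $A$,
\[
\Big(\int w^Av_i^2\,\vp\Big)^{1/2}\le C_A\,H(\vp,\pi)^{1-i/s}.
\]
\item For $0<\eps<1$, the class $\G_0$ has a Hellinger $\eps$-net with at most
$\exp(C\eps^{-\nu/s})$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $u=\sqrt\vp-\sqrt\pi$ and $\chi=u/\sqrt\vp=1-e^{-v/2}$. By (iv),
$v_s\le w^C$ and $|\partial^\alpha\vp^{\pm1/2}|\le w^C\vp^{\pm1/2}$. Where
$|\chi|\le1/2$, the derivatives of $\chi$ are bounded by $w^C$, and the chain rule
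for $v=-2\log(1-\chi)$ gives $v_i\le w^C\max_{|\alpha|\le i}|\partial^\alpha\chi|$.
Where $|\chi|>1/2$, the same bound is trivial. By Leibniz's rule,
$v_i\sqrt\vp\le w^C\max_{|\alpha|\le i}|\partial^\alpha u|$.

Partition $\R^d$ into unit cubes $Q$. Let $w_Q=\sup_Qw$, and let $\|\cdot\|_{i,Q}$
be the norm of the Sobolev space $W^{i,2}(Q)$. We have
$\|u\|_{i,Q}\le C\|u\|_{0,Q}^{1-i/s}\|u\|_{s,Q}^{i/s}$
\citep[Theorem~5.2]{AF03}. By H\"older's inequality, for any $A'$,
\[
\sum_Qw_Q^{A'}\|u\|_{i,Q}^2\le C\Big(\sum_Q\|u\|_{0,Q}^2\Big)^{1-i/s}
\Big(\sum_Qw_Q^{A's/i}\|u\|_{s,Q}^2\Big)^{i/s}.
\]
The first sum on the right is $H^2(\vp,\pi)$, and the second is bounded by (iv).

(b) The $C^s$ norm of $\sqrt\vp$ on $Q$ is at most
$M_Q=C\exp\{-c\operatorname{dist}(0,Q)^2\}$. The unit ball of $C^s(Q)$ has
$\eps$-entropy at most $C\eps^{-d/s}$ in the supremum norm
\citep[Theorem~2.7.1]{VW96}. Approximate $\sqrt\vp$ on $Q$ to within
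$\eps\sqrt{M_Q}$. The $L^2$ error is at most $C\eps$, and the total entropy is at
most $C\sum_Q(\sqrt{M_Q}/\eps)^{d/s}\le C\eps^{-d/s}$.

In the elliptical case,
$\sqrt{\vp(b)}=(\det\Sigma)^{-1/4}h(|\Sigma^{-1/2}(b-\mu)|)$, where $\mu$ and
$\Sigma$ are the mean and covariance of $\vp$. By (iv), $\mu$, $\Sigma$ and
$\Sigma^{-1}$ are bounded. Restricting $\vp$ to a line through $\mu$ shows that
$h(t)$ and its first $s$ derivatives are bounded by $Ce^{-ct^2}$. Approximate $h$
as above, in dimension one. The dependence on $(\mu,\Sigma)$ is Lipschitz in $L^2$,
so it adds only $C\log(2/\eps)$ to the entropy. In both cases, the centres can be
moved into $\G_0$ by doubling the radius.
\end{proof}

The next lemma shows how little a posterior draw depends on the working density.

\begin{lemma}\label{lem:key}
Let $(B,Y)$ follow $(\theta,\vp)$, and draw $B'$ from
$\Pi_{\theta,\pi}(\cdot\mid Y)$, where $\vp,\pi\in\G$. Let $\vp'$ be the density of
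$B'$, and put $H_0=H(\vp,\pi)$. Then
\begin{align}
H(\vp',\vp)&\le C\big(m^{-1}H_0^{1-2/s}+m^{-s/2}\big),\label{eq:key1}\\
H\{\Law(Y,B'),\Law(Y,B)\}&\le C\big(m^{-1/2}H_0^{1-1/s}+m^{-s/2}\big).
\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Let $K(b,b')$ be the density of $B'$ given $B=b$. The function
\[
\pi(b)K(b,b')=\int\frac{\pi(b)f(y;\theta,b)\,\pi(b')f(y;\theta,b')}
{p_{\theta,\pi}(y)}\,dy
\]
is symmetric in $(b,b')$. Since $\vp=e^v\pi$, the sub-density of $B'$ on the event
$|B'-B|\le r$ is therefore
\[
\tilde\vp(b)=\int_{|t|\le r}\vp(b+t)K(b+t,b)\,dt
=\vp(b)\int_{|t|\le r}e^{v(b+t)-v(b)}K(b,b+t)\,dt .
\]
Let $|b|\le R$ and $|t|\le r$, so that $|v(b+t)-v(b)|\le1$. Expand
$e^{v(b+t)-v(b)}$ in $t$. The coefficients of order $i$, for $1\le i<s$, are
bounded by $w^Cv_i(b)$, and the remainder is bounded by $w^C|t|^s$. By
\eqref{eq:step},
\[
\Big|\frac{\tilde\vp(b)}{\vp(b)}-1\Big|\le w^C\Big\{m^{-1}v_1(b)
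+\sum_{i=2}^{s-1}m^{-i/2}v_i(b)+m^{-s/2}\Big\}.
\]
By Lemma~\ref{lem:class}(a), the $L^2(\vp)$ norm of the right side is at most
$C\sum_{i=2}^sm^{-i/2}H_0^{1-i/s}$. These terms form a geometric sequence, so each
is bounded by the first plus the last. The function
$\vp'-\tilde\vp1_{\{|b|\le R\}}$ is non-negative, and its integral
$P(|B'-B|>r\text{ or }|B'|>R)$ is negligible. So is $P(|B|>R)$. Using
$|\sqrt x-1|\le|x-1|$, we obtain \eqref{eq:key1}.

The square of the left side of \eqref{eq:key2} is
$\E H^2\{\Pi_{\theta,\pi}(\cdot\mid Y),\Pi_{\theta,\vp}(\cdot\mid Y)\}$. Up to
negligible errors, we may restrict to $\{|B|\le R\}\cap\Omega_\pi\cap\Omega_\vp$
and replace the two posteriors by $\mu_\pi$ and $\mu_\vp$. The density
$d\mu_\pi/d\mu_\vp$ is proportional to $e^{v(B)-v(B+t)}$, whose exponent is bounded
by one. Hence
\[
H^2(\mu_\pi,\mu_\vp)\le C\int|v(B+t)-v(B)|^2d\mu_\vp
\le(w\Lambda)^C\Big\{\sum_{i=1}^{s-1}m^{-i}v_i(B)^2+m^{-s}\Big\},
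\]
by Taylor's formula and Lemma~\ref{lem:local}(b). Take expectations and conclude
as before.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\theta,\theta_0\in\Theta$ and $\vp,\pi\in\G$. Put
$x=\sqrt m|\theta-\theta_0|$, $H_0=H(\vp,\pi)$ and
$H_1=H(p_{\theta,\vp},p_{\theta_0,\pi})$. Then
\[
H_1\le Cx+H_0\qquad\text{and}\qquad \min(1,x)+H_0\le C(H_1+m^{-s/2}).
\]
\end{lemma}

\begin{proof}
The Fisher information of $p_{\theta,\vp}$ is at most $Cm$, and Markov kernels do
not increase $H$. This gives the first inequality.

For the second, we may assume that $H_1$ is below a small constant. Let
$a(\theta,\vp)=\E_{\theta,\vp}T$. Since $\E[e\ell_\theta^T\mid B]=mJ$,
Lemma~\ref{lem:scores} shows that
$\partial_\theta a=\E[(T-\theta)\ell_\theta^T]$ is the identity matrix plus
$O(m^{-1/4})$. Thus $|a(\theta,\vp)-a(\theta_0,\vp)|\ge|\theta-\theta_0|/2$. By the
same lemma, the function $b\mapsto\E_{\theta_0,b}T-\theta_0$ has norm at most
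$Cm^{-3/4}$ in $L^2(\vp)$ and in $L^2(\pi)$. Applying \eqref{eq:CS} to this
function, and then to $T-\theta_0$, gives
\begin{align*}
|a(\theta_0,\vp)-a(\theta_0,\pi)|&\le Cm^{-3/4}H_0,\\
|a(\theta,\vp)-a(\theta_0,\pi)|&\le Cm^{-1/2}(1+x)H_1 .
\end{align*}
As $H_1$ is small, these three inequalities imply $x\le CH_1+Cm^{-1/4}H_0$.

The kernel $\Pi_{\theta_0,\pi}$ maps $p_{\theta_0,\pi}$ to $\pi$, and it maps
$p_{\theta_0,\vp}$ to the density $\vp'$ of Lemma~\ref{lem:key} at $\theta_0$.
Therefore $H(\pi,\vp')\le H_1+Cx$. By \eqref{eq:key1} and Young's inequality,
$H(\vp',\vp)\le H_0/4+Cm^{-s/2}$. Adding these bounds and inserting the bound for
$x$ gives $H_0\le C(H_1+m^{-s/2})$, and then the same for $x$.
\end{proof}

\subsection{Proof of the Sufficiency Statements}\label{app:suff}

Here $m/q^{\kappa_1}\to\infty$. Since $\kappa_1\ge1/s$, we have
$m^{-s/2}=o(q^{-1/2})$, and negligible quantities are $o(q^{-A})$ for every $A$.
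Put $\eps=q^{-s/(2s+\nu)}$, so that
\begin{equation}\label{eq:rates}
\eps^{-\nu/s}=q\eps^2,\qquad \sqrt q\,\eps^{1-2/s}=q^{\kappa_1},\qquad
q\,\eps^{2-2/s}=q^{\kappa_2}.
\end{equation}
A \emph{block} is a set $\A$ of at least $q/3$ clusters. Put
$V_\A(\theta,\vp)=q^{-1}\sum_{j\in\A}\int J_j(\theta,b)\vp(b)\,db$, a matrix with
eigenvalues in $[c,C]$. Let $\PP_\A$ be the model for $(Y_j)_{j\in\A}$. Let
$\QQ_\A$ be the model for $(B_j)_{j\in\A}$ and an \emph{independent} vector
$Z\sim\N\{\theta,(qmV_\A)^{-1}\}$. If $\A$ contains all the clusters, then
$q^{-1}\sum_jJ_j(\theta,B_j)-V_\A\to0$ in probability, uniformly, by Chebyshev's
inequality. The distributions in $\QQ_\A$ and $\QQ$ are then at distance $o(1)$ in
total variation, and we identify these two models. Define
\[
\U_M(\theta_0,\pi)=\{(\theta,\vp)\in\Theta\times\G_0:
\sqrt{qm}\,|\theta-\theta_0|\le M,\ H(\vp,\pi)\le M\eps\}.
\]
When $k=0$, everything that concerns $\theta$ or $Z$ is omitted.

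\subsubsection{Preliminary Estimates}

We use the following theorem of \citet[Section~16.4]{LC86} and \citet{Bir84}. For
each $j$, let $\CC_j$ and $\CC_j'$ be convex sets of densities at Hellinger
distance at least $h_j\ge0$. For independent observations, there is a test between
``the $j$th density is in $\CC_j$ for all $j$'' and ``the $j$th density is in
$\CC_j'$ for all $j$'' whose error probabilities are at most
$\exp(-\sum_jh_j^2/2)$.

Suppose that convex sets $\CC_j(t)$ are attached to the points $t$ of a finite
metric space. Perform this test for every pair of points. Let $D(t)$ be the largest
distance from $t$ to a point that beats it, or zero if there is none. The
\emph{tournament estimate} is a minimiser of $D$. Its distance to any $t$ is at
most $D(t)$, because one of the two points beats the other.

\begin{lemma}\label{lem:pilot}
In each of the models $\PP_\A$ and $\QQ_\A$ there is an estimator
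$(\tilde\theta,\tilde\pi)$, with finitely many values in $\Theta\times\G_0$, such
that
\[
\lim_{M\to\infty}\limsup_{q\to\infty}\sup_{\theta,\vp}
P_{\theta,\vp}\{(\theta,\vp)\notin\U_M(\tilde\theta,\tilde\pi)\}=0 .
\]
\end{lemma}

\begin{proof}
Consider $\PP_\A$, and divide the block into two nearly equal parts. Let
$\Theta_q$ be a maximal $(qm)^{-1/2}$-separated subset of $\Theta$. We compute
$\tilde\theta\in\Theta_q$ from the first part.

If $m>q^2$, round the mean of the $T_j$ to $\Theta_q$. By Lemma~\ref{lem:scores},
this mean has variance at most $C/(qm)$ and bias at most
$Cm^{-3/4}\le C(qm)^{-1/2}$.

If $m\le q^2$, use the tournament on $\Theta_q$, where $\CC_j(t)$ consists of the
densities within Hellinger distance $C_1q^{-1/2}$ of
$\{p_{j,t,\gamma}:\gamma\in\G\}$. This set is convex, because $\G$ is convex and
$H^2$ is jointly convex. Let $t$ be the point of $\Theta_q$ nearest to $\theta$. By
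Lemma~\ref{lem:stab}, $p_{j,\theta,\vp}\in\CC_j(t)$ for a suitable $C_1$, and the
distance from $\CC_j(t)$ to $\CC_j(t')$ is at least
$c\min(1,\sqrt m|t-t'|)-Cq^{-1/2}$. Hence, for large $M$ and $q$,
\begin{align*}
P\{\sqrt{qm}\,D(t)>M\}
&\le\sum_{t':\,\sqrt{qm}|t-t'|>M}\exp\{-c\min(q,\,qm|t-t'|^2)\}\\
&\le C(qm)^{k/2}e^{-cq}+C\sum_{n\ge M-1}n^ke^{-cn^2},
\end{align*}
which is as small as required.

On the second part, use the tournament on the $\eps$-net of
Lemma~\ref{lem:class}(b), where $\CC_j(\gamma)$ is the Hellinger ball of radius
$2\eps$ about $p_{j,\tilde\theta,\gamma}$. Let $\gamma$ be the point of the net
nearest to $\vp$. Since $q^{-1/2}=o(\eps)$, Lemma~\ref{lem:stab} shows that, with
probability tending to one, $p_{j,\theta,\vp}\in\CC_j(\gamma)$ for all $j$. It also
shows that the balls for $\gamma$ and $\gamma'$ are at distance at least
$cH(\gamma,\gamma')-C\eps$. By \eqref{eq:rates}, for large $M$,
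$P\{D(\gamma)>M\eps\}\le\exp\{(C-cM^2)q\eps^2\}+o(1)\to0$.

In $\QQ_\A$, round $Z$ to $\Theta_q$. To obtain $\tilde\pi$, simulate responses
from the $B_j$ at any fixed parameter value and proceed as above.
\end{proof}

\subsubsection{Local Equivalence}

Define $\overline V_\A$ as $V_\A$, with $I_{\theta\theta}$ in place of $J$. Sums
over $j$ now run over the block $\A$.

\begin{lemma}\label{lem:lan}
Consider sequences $\theta_0,\theta,\vp$ such that $h=\sqrt{qm}(\theta-\theta_0)$
is bounded. Let $\LL$ and $\overline\LL$ be the likelihood ratios of
$(\theta,\vp)$ to $(\theta_0,\vp)$ for the block, in the mixed and the joint model
respectively. Under $(\theta_0,\vp)$, both are uniformly integrable, and
\begin{align*}
\log\LL&=h^T\Delta-\tfrac12h^TV_\A h+o_P(1),&
\Delta&=(qm)^{-1/2}\textstyle\sum_je_j,\\
\log\overline\LL&=h^T\overline\Delta-\tfrac12h^T\overline V_\A h+o_P(1),&
\overline\Delta&=(qm)^{-1/2}\textstyle\sum_j\ell_{j,\theta},
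\end{align*}
with all scores and matrices evaluated at $\theta_0$. The vectors $\Delta$ and
$\overline\Delta$ are asymptotically centred normal with covariance matrices
$V_\A$ and $\overline V_\A$, and
$\E|\overline\Delta-\Delta|^2=\tr(\overline V_\A-V_\A)$.
\end{lemma}

\begin{proof}
Write $p=p_{j,\theta,\vp}$. The ratios $\partial_\theta p/p$ and
$\partial^2_\theta p/p$ are the conditional expectations, given $Y_j$, of
$\ell_\theta$ and $\ell_{\theta\theta}+\ell_\theta\ell_\theta^T$. By Jensen's
inequality and \eqref{eq:basic}, the $L^2$ norm of $\partial_\theta^2\sqrt p$ is at
most $Cm$ throughout $\Theta$. Hence
\[
\rho_j:=\Big(\frac{p_{j,\theta,\vp}}{p_{j,\theta_0,\vp}}\Big)^{1/2}(Y_j)-1
=\frac{h^T\partial_\theta\log p_{j,\theta_0,\vp}(Y_j)}{2\sqrt{qm}}+O(q^{-1})
=\frac{h^Te_j}{2\sqrt{qm}}+o(q^{-1/2})
\]
in $L^2$, uniformly in $j$, by Lemma~\ref{lem:scores}. As $\|e_j\|_4\le C\sqrt m$,
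it follows that $\max_j|\rho_j|=o_P(1)$, and that $\sum_j\rho_j^2$ and its
expectation both equal $h^TV_\A h/4+o_P(1)$. Since $2\E\rho_j=-\E\rho_j^2$,
\[
\log\LL=2\sum_j\log(1+\rho_j)
=2\sum_j(\rho_j-\E\rho_j)-\sum_j\E\rho_j^2-\sum_j\rho_j^2+o_P(1).
\]
This is the first expansion. The second is obtained in the same way from the
densities $f_j\vp$. Asymptotic normality follows from Lyapunov's theorem. The
likelihood ratios and their weak limits have mean one, which gives uniform
integrability. The last identity follows from
$\ell_\theta-e=I_{\theta b}I_{bb}^{-1}\ell_b$.
\end{proof}

\begin{lemma}\label{lem:loceq}
For every block $\A$, every $(\theta_0,\pi)\in\Theta\times\G_0$ and every
$\sigma\in(0,1)$, there are Markov kernels from $\PP_\A$ to $\QQ_\A$ and back with
the following property. Let $\operatorname{err}(q,\sigma,M)$ be the supremum of
their total variation errors over $\A$, $(\theta_0,\pi)$ and
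$(\theta,\vp)\in\U_M(\theta_0,\pi)$. Then, for every $M$,
\[
\lim_{\sigma\to0}\limsup_{q\to\infty}\operatorname{err}(q,\sigma,M)=0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the kernels.} In this proof $B$ and $Y$ refer to the block. Let $P_0$
be the joint distribution of $(B,Y,B',\mathsf N)$, where $(B,Y)$ follows
$(\theta_0,\vp)$, the $B_j'$ are drawn independently from
$\Pi_{\theta_0,\pi}(\cdot\mid Y_j)$, and $\mathsf N$ is an independent standard
normal vector. Let $W$ stand for either $B$ or $B'$. With $S_j$ and $\bar S_j$
taken at $\theta_0$, put
\[
X_j=\frac{S_j-\bar S_j(W_j)}{\sqrt m},\qquad
\Delta_W=\frac1{\sqrt q}\sum_jX_j,\qquad D_W=\Delta_W+\sigma\mathsf N .
\]
In $\QQ_\A$ we replace $Z$ by its one-to-one transform
$D=\sqrt{qm}\,V_\A(\theta_0,\pi)(Z-\theta_0)$. The forward kernel maps $Y$ to
$(B',D_{B'})$. The backward kernel maps $(B,D)$ to a draw from the conditional
distribution of $Y$ given $B$ and $D_B=D$, under $P_0$. Neither kernel depends on
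$(\theta,\vp)$.

It suffices to bound the errors along sequences for which
$\sqrt{qm}(\theta-\theta_0)\to h$ and $V_\A(\theta_0,\pi)\to V$. The limits $(h,V)$
lie in a compact set that depends only on $M$, and $V$ is non-singular. By
\eqref{eq:CS} and \eqref{eq:basic}, the matrices $V_\A(\theta_0,\vp)$ and
$V_\A(\theta,\vp)$ also tend to $V$. Hence the distribution of $D$ tends to
$\N(Vh,V)$ in total variation. By \eqref{eq:key1} and \eqref{eq:rates}, the
densities $\vp_j'$ of the $B_j'$ under $P_0$ satisfy
\begin{equation}\label{eq:close}
\max_jH(\vp_j',\vp)=o(q^{-1/2}).
\end{equation}
So, for both choices of $W$, the distribution of $W$ under $P_0$ is within $o(1)$
of $\vp^{\otimes\A}$.

\emph{Step 2: $\Delta_W-\Delta\to0$ in $L^2(P_0)$.} We have $|\bar S_j|\le m$, and
$|\bar S_j(b)|\le2m^{1/4}$ for $|b|\le R$ by Lemma~\ref{lem:local}(c). Also,
$P_0(|W_j|>R)$ is negligible. With Lemma~\ref{lem:scores}, this gives
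\begin{equation}\label{eq:X}
\|X_j-m^{-1/2}e_j\|_p\le Cm^{-1/4},\qquad\|X_j\|_p\le C,
\end{equation}
where $e_j$ is evaluated at $(\theta_0,B_j)$. If $W=B$, then $\E X_j=0$. If $W=B'$,
then $\E X_j=m^{-1/2}\int\bar S_j(\vp-\vp_j')=o(q^{-1/2})$, by \eqref{eq:CS} and
\eqref{eq:close}. The claim follows because the clusters are independent.

\emph{Step 3: $\Delta_W$ is asymptotically independent of $W$.} Regard $X_j$ as a
function of $(y,b)=(Y_j,W_j)$. Let $F$ be any entry of $X_j$ or of
$X_jX_j^T-J_j(\theta_0,b)1_{\{|b|\le R\}}$. For $W=B$, we have
$\E|\E[F\mid W_j]|\to0$ uniformly in $j$, by \eqref{eq:X}. To transfer this to
$W=B'$, let $\chi(b)$ be the sign of $\E[F(Y_j,B_j')\mid B_j'=b]$, and apply
\eqref{eq:CS} to $F\chi$. The second moment of $F$ is at most $m^{o(1)}$ under both
distributions, and their Hellinger distance is at most $Cm^{-1/2}$ by
\eqref{eq:key2}. Thus
\[
\E\big|\E[F(Y_j,B_j')\mid B_j']\big|
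\le\E\big|\E[F(Y_j,B_j)\mid B_j]\big|+m^{-1/2+o(1)}\to0 .
\]
The conditional means $\E[X_j\mid W_j]$ are therefore small in $L^1$, and hence in
$L^2$, as their fourth moments are bounded. They are independent and have
expectations $o(q^{-1/2})$. So $q^{-1/2}\sum_j\E[X_j\mid W_j]\to0$ in probability.
By the law of large numbers under $\vp^{\otimes\A}$, we also have
$q^{-1}\sum_j\Var(X_j\mid W_j)\to V$ in probability.

Given $W$, the $X_j$ are independent, and \eqref{eq:X} supplies Lyapunov's
condition in probability. So the conditional distribution of $\Delta_W$ given $W$
tends weakly to $\N(0,V)$, in probability. Adding $\sigma\mathsf N$ turns weak
convergence into convergence in total variation. Hence, under $P_0$,
\begin{equation}\label{eq:null}
\TV\{\Law(W,D_W),\ \vp^{\otimes\A}\otimes\N(0,V+\sigma^2\mathrm{Id})\}\to0 .
\end{equation}

\emph{Step 4: change of measure.} Write $\approx$ between finite measures if the
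upper limit, as $q\to\infty$, of their total variation distance tends to zero with
$\sigma$, uniformly in $(h,V)$. Put
\[
G(x)=\min\{1/\sigma,\ \exp(h^Tx-\tfrac12h^TVh)\},\qquad
\widetilde P=G(D_W)\cdot P_0 .
\]
By Lemma~\ref{lem:lan} and Step 2, with $X\sim\N(0,V)$,
\[
\E_0|G(D_W)-\LL|\to\E\big|G(X+\sigma\mathsf N)-\exp(h^TX-\tfrac12h^TVh)\big| .
\]
Therefore $\widetilde P\approx\LL\cdot P_0$. Since $G$ is bounded, \eqref{eq:null}
shows that the $(W,D_W)$-marginal of $\widetilde P$ is
$\approx\vp^{\otimes\A}\otimes\N(Vh,V)$. By Step 1, it is thus $\approx$ the
distribution of $(B,D)$ in $\QQ_\A$.

Take $W=B'$. Under $\LL\cdot P_0$, the responses follow $(\theta,\vp)$, and
$(B',\mathsf N)$ is generated from them as in the forward kernel. This proves the
assertion for that kernel.

Take $W=B$. As $G(D_B)$ is a function of $(B,D_B)$, the conditional distribution of
$Y$ given $(B,D_B)$ is the same under $\widetilde P$ as under $P_0$. So the
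backward kernel maps the $(B,D_B)$-marginal of $\widetilde P$ exactly to its
$Y$-marginal. The latter is $\approx$ the distribution of $Y$ under $(\theta,\vp)$,
which completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:one}(a)}

Split the clusters into two nearly equal blocks, labelled 1 and 2, and consider
\[
\PP=\PP_1\otimes\PP_2,\qquad\PP_1\otimes\QQ_2,\qquad\QQ_1\otimes\QQ_2,\qquad\QQ .
\]
We show that consecutive models are asymptotically equivalent.

The first two share the factor $\PP_1$. Keep its data, compute
$(\tilde\theta,\tilde\pi)$ from them, and apply to the other factor the kernel of
Lemma~\ref{lem:loceq} for $(\theta_0,\pi)=(\tilde\theta,\tilde\pi)$. By
independence, the error in either direction is at most
$\operatorname{err}(q,\sigma,M)+P\{(\theta,\vp)\notin\U_M(\tilde\theta,\tilde\pi)\}$.
Let $q\to\infty$, then $\sigma\to0$, and then $M\to\infty$. The second and third
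models are compared in the same way, through their common factor $\QQ_2$.

For the last pair, put $V=V_1+V_2$. If $V_1$ and $V_2$ were known, exact kernels
would be $Z=V^{-1}(V_1Z_1+V_2Z_2)$ in one direction, and
\[
Z_1=Z+V^{-1}V_2U,\quad Z_2=Z-V^{-1}V_1U,\quad
U\sim\N\{0,(qm)^{-1}(V_1^{-1}+V_2^{-1})\}
\]
in the other. Replace each $V_a$ by $q^{-1}\sum_jJ_j(\theta^\dagger,B_j)$, summed
over block $a$. Here $\theta^\dagger$ is the projection on $\Theta$ of
$Z_*+q^{-1/4}\mathsf N'$, where $Z_*$ is whichever of $Z_1$ and $Z$ is observed and
$\mathsf N'$ is a new standard normal vector. Since $q^{1/4}(Z_*-\theta)\to0$ in
probability, using $\theta+q^{-1/4}\mathsf N'$ instead changes the joint
distribution of the data and $\theta^\dagger$ by $o(1)$ in total variation. After
this change, the estimated matrices are consistent and independent of the observed
Gaussian vectors. Given $B$ and $\theta^\dagger$, the output is then Gaussian with
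the correct mean, and its covariance matrix is asymptotically equivalent to the
correct non-singular one. So both errors vanish.

The composed forward kernel is the algorithm of Section~\ref{sec:alg}. For fixed
preliminary values, the event $\max_{j\in\A}|B_j'-B_j|>r$ has probability $o(1)$
under $(\theta_0,\vp)$, by Lemma~\ref{lem:local}(a). The same holds under
$(\theta,\vp)\in\U_M(\theta_0,\pi)$, because $\overline\LL$ is uniformly
integrable. The preliminary estimates for block 2 are independent of that block.
Those for block 1 are independent of $(B_j,Y_j)$ in block 1 up to $o(1)$ in total
variation, by the first comparison above. As $r\le m^{-2/5}$, the last assertion
follows. \qed

\subsubsection{Proof of Sufficiency in Theorem~\ref{thm:two}}

For each of the two blocks, draw $\widehat B_j$ from
$\Pi_{\tilde\theta,\tilde\pi}(\cdot\mid Y_j)$, with $(\tilde\theta,\tilde\pi)$
computed from the responses of the other block. The error is at most the expected
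total variation distance between the product of these distributions and
$\prod_j\Pi_{\theta,\vp}(\cdot\mid Y_j)$. This is at most the sum of the expected
distances for the two blocks. By independence and Lemma~\ref{lem:pilot}, it
suffices to treat one block, with fixed $(\theta_0,\pi)$ and
$(\theta,\vp)\in\U_M(\theta_0,\pi)$.

Let $\overline P$ and $\overline P'$ be the distributions of $(Y,B)$ and $(Y,B')$
for this block under $(\theta_0,\vp)$. By \eqref{eq:key2} and \eqref{eq:rates},
\[
H^2(\overline P,\overline P')\le C(M^{2-2/s}q^{\kappa_2}/m+qm^{-s})\to0 .
\]
Under $(\theta,\vp)$, the two distributions are $\overline\LL\cdot\overline P$ and
$\LL\cdot\overline P'$. Since $\tr(\overline V_\A-V_\A)\le\omega\to0$,
Lemma~\ref{lem:lan} gives $\overline\LL-\LL\to0$ in $L^1(\overline P)$. Moreover,
$\LL$ depends only on $Y$, so it is uniformly integrable under both $\overline P$
and $\overline P'$. Hence $\TV(\LL\cdot\overline P,\LL\cdot\overline P')\to0$, and
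the triangle inequality completes the proof. \qed

\subsection{Proof of the Necessity Statements}\label{app:nec}

\subsubsection{A Family of Densities}

Here $m$ is arbitrary and $\theta$ is fixed. Put $K=\lceil q^{1/(2s+\nu)}\rceil$,
$N=K^\nu$ and $a=c_0K^{-s}$, where $c_0$ is a small constant. Then $qa^2/N$ is
bounded above and below. With $\gamma=K^2/(K^2+m)$, we have
\begin{equation}\label{eq:gap}
\sqrt N\gamma\ge\tfrac12\min(\sqrt N,\ q^{\kappa_1}/m),\qquad
N\gamma\ge\tfrac12\min(N,\ q^{\kappa_2}/m).
\end{equation}
Let $\vp_0$ be the standard normal density on $\R^d$. Let $\psi\ne0$ be smooth,
with compact support in $(0,1)^\nu$ and integral zero. For $i=1,\dots,N$, define
\[
u_i(b)=\frac{\psi(Kb-n_i)+\psi(-Kb-n_i)}{\vp_0(b)}\qquad\text{or}\qquad
u_i(b)=\frac{\psi(K|b|-K-i+1)}{|b|^{d-1}\vp_0(b)} .
\]
The first formula is for $\G_0=\G$, with $n_i$ running through $\{0,\dots,K-1\}^d$,
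and the second is for the elliptical class. In both cases the $u_i$ are even. Their
supports are disjoint, lie in a fixed ball and have volume at most $C/N$. For
large $K$ and $|\alpha|\le s$,
\[
\int u_i\vp_0=0,\qquad|\partial^\alpha u_i|\le CK^{|\alpha|},\qquad
\int(\partial_1u_i)^2\vp_0\ge cK^2/N .
\]
For $\tau\in\{-1,1\}^N$, put $\vp_\tau=\vp_0(1+a\sum_i\tau_iu_i)$. The perturbation
$a\sum_i\tau_iu_i$ has $C^s$ norm at most $Cc_0$. So $\vp_\tau$ belongs to $\G_0$
and is symmetric and log-concave.

Let $\tau$ be uniformly distributed, and let $(B,Y)$ follow $(\theta,\vp_\tau)$
given $\tau$. Write $\Pi$ for posterior probabilities of $\tau$, and put
$U_B=\log\Pi(\tau\mid B)$ and $U_Y=\log\Pi(\tau\mid Y)$. The posterior given
$(B,Y)$ equals $\Pi(\cdot\mid B)$. Because the supports are disjoint, it is a
product measure, under which $\tau_i$ has mean
\[
F_i(B)=\tanh\sum_{j=1}^q\artanh\{au_i(B_j)\}.
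\]

\begin{lemma}\label{lem:info}
For large $q$ and every $i$, we have $\E\Var\{F_i(B)\mid\tau,Y\}\ge c\gamma$.
Moreover,
\[
\E U_B-\E U_Y\ge cN\gamma,\qquad\Var U_B+\Var U_Y\le CN .
\]
\end{lemma}

\begin{proof}
Fix $\tau$, and let $\partial_1$ denote the derivative in the first coordinate of
$b$. Put
\[
\Xi=\sum_j\Big[\partial_1^2u_i(B_j)+\partial_1u_i(B_j)\,
\partial_1\log\{\vp_\tau(B_j)f_j(Y_j;\theta,B_j)\}\Big].
\]
The terms are independent and centred. The Fisher information of $f_j$ is at most
$Cm$ on the support of $u_i$, so $\E_\tau\Xi^2\le C(q/N)K^2(K^2+m)$. For any
bounded function $G$ of $Y$, integration by parts in each $B_{j1}$ gives
\begin{equation}\label{eq:parts}
-\E_\tau[(F_i-G)\Xi]=\sum_j\E_\tau\Big[(1-F_i^2)\,
\frac{a\{\partial_1u_i(B_j)\}^2}{1-a^2u_i(B_j)^2}\Big].
\end{equation}
Each variable $\artanh\{au_i(B_j)\}$ is bounded, and its mean and variance are
$O(a^2/N)=O(1/q)$. By Chebyshev's inequality, the sum of all these variables but
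the $j$th is bounded by a constant with probability at least $1/2$. This event is
independent of $B_j$, and on it $1-F_i^2\ge c$. So \eqref{eq:parts} is at least
$caqK^2/N$. By the Cauchy--Schwarz inequality,
\[
\E_\tau(F_i-G)^2\ge c\,\frac{qa^2}{N}\,\frac{K^2}{K^2+m}\ge c\gamma .
\]
This proves the first claim.

By the chain rule, $\E U_B-\E U_Y$ is the sum over $i$ of the expected
Kullback--Leibler divergence of $\Pi(\tau_i\in\cdot\mid B)$ from
$\Pi(\tau_i\in\cdot\mid Y,\tau_1,\dots,\tau_{i-1})$. By Pinsker's inequality, the
$i$th term is at least $\frac12\E(F_i-\E[\tau_i\mid Y,\tau_1,\dots,\tau_{i-1}])^2$.
The second claim now follows from the first.

Let $U(\tau,\cdot)$ be either log-posterior, as a function of the data. All
likelihood ratios of one cluster lie between $e^{-Ca}$ and $e^{Ca}$, so changing
one cluster changes $U$ by at most $Ca$. The Efron--Stein inequality gives
$\Var_\tau U\le Cqa^2\le CN$.

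It remains to bound the variance of $\bar U(\tau)=\E_\tau U(\tau,\cdot)$. Let
$\tau^i$ be $\tau$ with its $i$th sign reversed, and put
$\LL_i=\prod_j\vp_{\tau^i}(B_j)/\vp_\tau(B_j)$. Under $\tau$, the variables
$\LL_i-1$ are centred, and they are orthogonal because the supports are disjoint.
Also, $\E_\tau\LL_i^2\le(1+Ca^2/N)^q\le C$. Now
\[
\bar U(\tau^i)-\bar U(\tau)=\E_{\tau^i}[U(\tau^i,\cdot)-U(\tau,\cdot)]
+\E_\tau[(\LL_i-1)U(\tau,\cdot)].
\]
The first term is the Kullback--Leibler divergence between the distributions of the
data under $\tau^i$ and $\tau$. It lies between $0$ and $\log\E_\tau\LL_i^2\le C$.
By Bessel's inequality, the squares of the second terms sum over $i$ to at most
$C\Var_\tau U\le CN$. The Efron--Stein inequality on $\{-1,1\}^N$ now gives
$\Var\bar U\le CN$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:one}(b)}

Let $\widehat B$ be a randomised function of $Y$ whose distribution is within
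$\delta$ of $\vp_\tau^{\otimes q}$ for every $\tau$. For real $t$, the set
$\mathcal S(b)=\{\tau':\Pi(\tau'\mid B=b)>e^t\}$ has at most $e^{-t}$ elements.
Given $(Y,\widehat B)$, the distribution of $\tau$ is $\Pi(\cdot\mid Y)$. So, for
$x>0$, the event that $\tau\in\mathcal S(\widehat B)$ and $U_Y\le t-x$ has
probability at most $e^{-x}$. It follows that
\begin{equation}\label{eq:list}
P(U_B>t)\le\delta+P\{\tau\in\mathcal S(\widehat B)\}
\le\delta+P(U_Y>t-x)+e^{-x}.
\end{equation}
Put $\rho=(\E U_B-\E U_Y)/\sqrt N$.

If $m/q^{\kappa_1}\to0$, then $\rho\to\infty$, by Lemma~\ref{lem:info} and
\eqref{eq:gap}. Take $x=\rho\sqrt N/3$ and $t=\E U_B-x$ in \eqref{eq:list}.
Chebyshev's inequality gives $\delta\ge1-C/\rho^2-e^{-x}\to1$.

If $m/q^{\kappa_1}$ is bounded along a subsequence, then $\rho\ge\rho_0>0$ along
it. Suppose that $\delta\to0$. The variables $(U_B-\E U_B)/\sqrt N$ and
$(U_Y-\E U_Y)/\sqrt N$ are bounded in $L^2$. Along a further subsequence they
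converge in distribution to limits $X_B$ and $X_Y$, both of mean zero. Take
$x=N^{1/4}$ and $t=\E U_B+z\sqrt N$ in \eqref{eq:list}. In the limit,
$P(X_B>z)\le P(X_Y>z+\rho_0)$ for almost every $z$. Hence
$\E X_B\le\E X_Y-\rho_0$, which is a contradiction. \qed

\subsubsection{Proof of Necessity in Theorem~\ref{thm:two}}

Suppose that $\iota\to0$, and let $\widehat B$ be predictors with vanishing error.

\emph{The cluster size.} Put $D=U_B-U_Y$, and let $\widehat D$ be the same function
of $(\tau,Y,\widehat B)$. Conditioning on $(Y,B)$ gives $\E e^{-D}=1$, and
conditioning on $(Y,\widehat B)$ gives $\E e^{\widehat D}=1$. The distributions of
$D$ and $\widehat D$ are at distance $o(1)$ in total variation. They are therefore
tight, and any weak limit $X$ satisfies $\E\cosh X\le1$. So $D\to0$ in probability,
and
\[
\E\TV\{\Pi(\cdot\mid B),\Pi(\cdot\mid Y)\}=\E(1-e^{-D})_+\to0 .
\]
Let $B^*$ be a conditionally independent copy of $B$ given $(\tau,Y)$. Then
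$\TV\{\Pi(\cdot\mid B),\Pi(\cdot\mid B^*)\}\to0$ in probability. These are product
measures, so their Hellinger affinity is at most $e^{-\Upsilon/8}$, where
$\Upsilon=\sum_i\{F_i(B)-F_i(B^*)\}^2$. Hence $\Upsilon\to0$ in probability.

By Lemma~\ref{lem:info}, $\E\Upsilon\ge cN\gamma$. We claim that
$\E\{F_i(B)-F_i(B^*)\}^4\le C\gamma^2$. This is trivial if $m<K^2$. Otherwise, put
$d_j=\artanh\{au_i(B_j)\}-\artanh\{au_i(B_j^*)\}$, so that
$|F_i(B)-F_i(B^*)|\le|\sum_jd_j|$. Given $\tau$, the pairs $(B_j,B_j^*)$ are
independent and each is exchangeable, so the $d_j$ are independent and centred. We
have $|d_j|\le Ca\min(1,K|B_j-B_j^*|)$, and $d_j=0$ unless $B_j$ or $B_j^*$ lies in
the support of $u_i$. By exchangeability and \eqref{eq:step} with $\pi=\vp_\tau$,
\[
\E_\tau|d_j|^p\le Ca^pN^{-1}(K^2/m)^{p/2},\qquad p=2,4 .
\]
Thus $\E_\tau(\sum_jd_j)^4\le3(\sum_j\E_\tau d_j^2)^2+\sum_j\E_\tau d_j^4
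\le C\gamma^2$, as claimed.

It follows that $\E\Upsilon^2\le C(N\gamma)^2$, and the Paley--Zygmund inequality
gives $P(\Upsilon\ge cN\gamma)\ge c$. Therefore $N\gamma\to0$. By \eqref{eq:gap},
$m/q^{\kappa_2}\to\infty$.

\emph{Orthogonality.} Lemma~\ref{lem:lan} now applies, with the block consisting of
all the clusters. Suppose that $\omega\not\to0$. Along a subsequence, choose
$(\theta_0,\vp)$ and a coordinate vector $h$ such that $h^TV_\A h\to v^2$ and
$h^T\overline V_\A h\to\bar v^2$, with $0<v<\bar v$. Choose the sign of $h$ so that
$\theta=\theta_0+h/\sqrt{qm}\in\Theta$. In the mixed model, the total variation
distance between $(\theta,\vp)$ and $(\theta_0,\vp)$ is
$\E(1-\LL)_+\to2\Phi(v/2)-1$, where $\Phi$ is the standard normal distribution
function. In the joint model it tends to the larger number $2\Phi(\bar v/2)-1$. But
appending $\widehat B$ to $Y$ cannot increase the distance, so the two distances
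differ by at most $2\iota\to0$. This contradiction shows that $\omega\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:between}}\label{app:between}

All the $\vp_j$ belong to the class $\G$ with a larger $L$. Lemmas~\ref{lem:local},
\ref{lem:scores}, \ref{lem:class}(a), \ref{lem:key} and \ref{lem:stab} concern one
cluster, and they apply to this larger class. The construction of $\tilde\theta$,
Lemmas~\ref{lem:lan} and \ref{lem:loceq}, and the arguments based on them do not
use that the clusters share one density. They hold with $(\vp_j,\pi_j)$ in cluster
$j$, when $\U_M$ is defined through $\max_jH(\vp_j,\pi_j)\le M\eps$. The lower
bounds on the cluster size follow by taking $\Gamma=0$. Only the construction of
$\tilde\pi$ must be changed.

For large $q$, divide the clusters into four nearly equal parts, two for each
block, such that the sample covariance matrix of the $z_j$ has no eigenvalue below
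$1/(2L)$ in any part. A random division does this with probability tending to one.
Give the pairs $(\Gamma,\vp)$ the metric $\varrho=|\Gamma-\Gamma'|+H(\vp,\vp')$.
Their $\eps$-entropy is still at most $C\eps^{-\nu/s}$. Since $\nabla\sqrt\vp$ is
bounded in $L^2$,
\[
H(\vp_j,\vp_j')\le C\varrho,\qquad
H(\vp,\vp')\le H(\vp_j,\vp_j')+C|\Gamma-\Gamma'| .
\]
By \eqref{eq:CS}, the means of $\vp_j$ and $\vp_j'$ differ by at most
$CH(\vp_j,\vp_j')$. This difference is a constant vector plus
$(\Gamma-\Gamma')z_j$. Consequently, the average of $H^2(\vp_j,\vp_j')$ over any of
the four parts is at least $c|\Gamma-\Gamma'|^2$, and hence at least $c\varrho^2$.

Run the tournament of Lemma~\ref{lem:pilot} on an $\eps$-net for $\varrho$, with
Hellinger balls of radius $C\eps$. By Lemma~\ref{lem:stab}, its tests satisfy
$\sum_jh_j^2\ge q(c\varrho^2-C\eps^2)$. The estimate is therefore within
$O_P(\eps)$ of $(\Gamma,\vp)$, uniformly, and so
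$\max_jH(\tilde\pi_j,\vp_j)=O_P(\eps)$, as required. \qed

\end{document}
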